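\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PI}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{A short proof of Polyak's theorem on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Polyak's convexity theorem for quadratic functions,
in the infinite dimensional form obtained by Contino, Fongi and Muro. It uses
only the quadratic formula and one application of the intermediate value
theorem. The non-homogeneous case and the closedness results of those authors
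follow in a few lines each. Brickman's theorem, on which their proof rests,
becomes a corollary.
\end{abstract}

\maketitle

\section{Introduction}

Let $A_1,A_2,A_3$ be real symmetric $n\times n$ matrices, $n\ge3$, that admit a
positive definite linear combination. Polyak \cite{Polyak} showed that the image
of
$$
F(x)=(\PI{A_1x}{x},\PI{A_2x}{x},\PI{A_3x}{x})
$$
is a closed convex cone. He also showed that two non-homogeneous quadratic
functions of at least two variables have a closed and convex joint image,
provided that their quadratic parts admit such a combination.

In \cite{CFM}, Contino, Fongi and Muro proved that convexity persists on real
inner product spaces of infinite dimension, even for unbounded operators in the
homogeneous case. They found that closedness may fail, and recovered it under a
compactness hypothesis. Their convexity proofs are reductions to finite
dimensional theorems: Polyak's own, and Brickman's theorem \cite{Brickman} that
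two quadratic forms map the unit sphere of $\R^n$, $n\ge3$, onto a convex set.
Polyak's proof also relies on Brickman's theorem, so that is where the
difficulty lies. Among later works, \cite{SongXia} takes Polyak's theorem as its
starting point, and \cite{Nguyen} treats by elementary means a different set,
the sum of the joint image and a planar cone.

Several routes to Brickman's theorem are known. One studies the connected
components of a real quadric; see \cite{LM}, P\'epin's proof in \cite{PT}, and
\cite{LS} for the related problem of common zeros. Another uses coverings or
the first cohomology group \cite{Binding,LuanTam}. A third bounds the rank of
positive semidefinite solutions of linear equations
\cite[Chapter II]{Barvinok}. Mart\'{\i}nez-Legaz \cite{ML} gave an elementary
proof which first treats $\R^3$ and then passes to arbitrary dimension.

Here we prove the convexity and closedness theorems of \cite{CFM} without using
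any of these results. We follow the roots of a complex quadratic polynomial
while a vector $y$ is rotated to $-y$. The roots start on one side of the real
axis and end on the other, so at some moment one of them is real. This root
gives the required vector.

The rotation is borrowed from the classical proof, usually attributed to
Lopatinskii, that elliptic operators in three or more variables are properly
elliptic (see \cite[Chapter 2, Section 1]{LionsMagenes}). What we add is the
observation that, in the convexity problem, the initial roots have product $-1$,
and that this alone settles the matter. We do not know of an earlier proof of
the theorems of Polyak or Brickman along these lines. The homogenization in
Section~\ref{sec:nonhom} is the one used in \cite{Polyak,CFM}, and the use of
weak limits to prove closedness comes from \cite{DGS,Lancaster,CFM}.

\section{Proof of Polyak's theorem: the homogeneous case}

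We begin by fixing the terminology. All vector spaces are real. A mapping
$F:V\to W$ between vector spaces is \emph{quadratic} if $F(x)=B(x,x)$ for some
symmetric bilinear $B:V\times V\to W$. No continuity is assumed. If $\HH$ is an
inner product space with completion $\tilde\HH$ and $A:\HH\to\tilde\HH$ is
linear, then $x\mapsto\PI{Ax}{x}$ is quadratic, with
$B(x,y)=\frac12(\PI{Ax}{y}+\PI{Ay}{x})$. We write $A>0$ when $A$ is symmetric
and $\PI{Ax}{x}>0$ for all $x\neq0$. The bounded operators on $\HH$ form the
space $L(\HH)$, and $GL(\HH)^+$ consists of the invertible $A\in L(\HH)$ with
$A>0$. The scalar product of $\mu,p\in\R^k$ is written $\mu\cdot p$.

Everything in this paper is deduced from the following lemma.

\begin{lemma}\label{key}
Let $V$ be a vector space with $3\le\dim V\le\infty$ and let $F:V\to\R^3$ be
quadratic. If $x,y\in V$ and $p:=F(x)+F(y)\ne0$, then $F(z)\in\R p$ for some
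$z\ne0$.
\end{lemma}

\begin{proof}
Choose a real linear map $T:\R^3\to\CC$ with nullspace $\R p$. Then
$q:=T\circ F$ is quadratic and $q(x)+q(y)=0$. We look for $z\neq0$ with
$q(z)=0$. By symmetry we may assume $x\ne0$. If $q(x)=0$, take $z=x$. Otherwise
divide $q$ by the complex number $q(x)$, so that
$$
q(x)=1,\qquad q(y)=-1.
$$
Then $y\notin\R x$, so there is $w$ such that $x,y,w$ are linearly independent.
Put $v_\theta:=y\cos\theta+w\sin\theta$ and let $B$ be the symmetric bilinear
map of $q$. For real $t$,
$$
q(tx+v_\theta)=t^2+2B(x,v_\theta)\,t+q(v_\theta)=:P_\theta(t).
$$
Let $m(\theta)$ be the larger of the imaginary parts of the two complex roots of
$P_\theta$. This is a continuous function of $\theta$: with $b=B(x,v_\theta)$
and $d=b^2-q(v_\theta)$, the roots are $-b\pm\sqrt d$, so
$m(\theta)=-\im b+\sqrt{(|d|-\re d)/2}$.

The roots of $P_0$ have product $q(y)=-1$; call them $\zeta$ and $-1/\zeta$.
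Their imaginary parts, $\im\zeta$ and $(\im\zeta)/|\zeta|^2$, have the same
sign. Since $v_\pi=-v_0$, the roots of $P_\pi$ are the negatives of those of
$P_0$. Hence $m(0)\,m(\pi)\le0$, and $m(\theta)=0$ for some $\theta\in[0,\pi]$.
Thus $P_\theta$ has a real root $t$, and $z:=tx+v_\theta$ is a nonzero vector
with $q(z)=0$.
\end{proof}

The main theorem is now immediate. Its second assertion is
\cite[Theorem 2.10]{CFM}.

\begin{theorem}\label{convex}
Let $V$ be a vector space with $3\le\dim V\le\infty$ and let $F:V\to\R^3$ be
quadratic. If there is $\mu\in\R^3$ with $\mu\cdot F(x)>0$ for all $x\ne0$, then
$F(V)$ is a convex cone.

In particular, if $\HH$ is an inner product space with $3\le\dim\HH\le\infty$,
and the linear maps $A_1,A_2,A_3:\HH\to\tilde\HH$ satisfy
$\mu_1A_1+\mu_2A_2+\mu_3A_3>0$, then
$$
\{(\PI{A_1x}{x},\PI{A_2x}{x},\PI{A_3x}{x}):x\in\HH\}
$$
is a convex cone.
\end{theorem}

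\begin{proof}
Since $sF(x)=F(\sqrt s\,x)$ for $s\ge0$, it suffices to show that
$p:=F(x)+F(y)$ lies in $F(V)$ whenever $x,y\ne0$. We have $\mu\cdot p>0$, so
Lemma~\ref{key} gives $z\ne0$ and $c\in\R$ with $F(z)=cp$. As
$\mu\cdot F(z)>0$, we get $c>0$, and $p=F(z/\sqrt c)$.
\end{proof}

\begin{remark}
The dimension hypothesis served only to choose $w$. It cannot be dropped, since
$(s,t)\mapsto(s^2-t^2,2st,s^2+t^2)$ maps $\R^2$ onto the surface of a circular
cone.
\end{remark}

For closedness we need three standard facts about a Hilbert space $\HH$.
\begin{itemize}
\item[(a)] If $C\in GL(\HH)^+$, there is $\delta>0$ with
$\PI{Cx}{x}\ge\delta\|x\|^2$ for all $x$.
\item[(b)] Every bounded sequence has a weakly convergent subsequence.
\item[(c)] If $y_n\to0$ weakly, $x\in\HH$ and $A\in L(\HH)$, then
$$
\PI{A(x+y_n)}{x+y_n}-\PI{Ax}{x}-\PI{Ay_n}{y_n}=\PI{(A+A^*)x}{y_n}\to0 .
$$
If $A$ is also compact, then $\|Ay_n\|\to0$ and so $\PI{Ay_n}{y_n}\to0$.
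\end{itemize}
The next result is \cite[Theorem 2.7]{CFM}. Composing $F$ with an invertible
linear map of $\R^3$ gives \cite[Corollary 2.9]{CFM}.

\begin{theorem}\label{closed}
Let $\HH$ be a Hilbert space, $A_1,A_2,A_3\in L(\HH)$ and
$F(x)=(\PI{A_jx}{x})_{j=1}^3$. Assume that
$\mu_1A_1+\mu_2A_2+\mu_3A_3\in GL(\HH)^+$ for some $\mu\in\R^3$, that $A_1,A_2$
are compact, and that $\PI{A_1u}{u}=\PI{A_2u}{u}=0$ for some $u\ne0$. Then
$F(\HH)$ is a closed set.
\end{theorem}

\begin{proof}
Let $F(x_n)\to\lambda$. By (a), $(x_n)$ is bounded, so by (b) we may assume that
$x_n=x+y_n$ with $y_n\to0$ weakly. By (c),
$$
F(y_n)\to r:=\lambda-F(x).
$$
If $\dim\HH<\infty$, then $y_n\to0$ in norm and $\lambda=F(x)$. Suppose that
$\dim\HH=\infty$. By compactness, the first two coordinates of $r$ vanish, as do
those of $F(u)$. Since $\mu\cdot r\ge0$ and $\mu\cdot F(u)>0$, we have $r=cF(u)$
with $c\ge0$. By Theorem~\ref{convex}, $\lambda=F(x)+cF(u)\in F(\HH)$.
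\end{proof}

\begin{remark}
Assume only that $\mu_1A_1+\mu_2A_2+\mu_3A_3\in GL(\HH)^+$. The decomposition
$\lambda=F(x)+r$ and Theorem~\ref{convex} show that $F(\HH)$ is closed as soon
as it contains every limit $r=\lim F(y_n)$ with $y_n\to0$ weakly. The converse
is trivial. This is the counterpart of Lancaster's criterion \cite{Lancaster}
for the closedness of a numerical range.
\end{remark}

\section{The non-homogeneous case}\label{sec:nonhom}

Let $\HH$ be an inner product space, $A_j\in L(\HH)$, $a_j\in\HH$ and
$b_j\in\R$ for $j=1,2$. Throughout this section $\Phi(x):=Q(x)+a(x)+b$, where
$$
Q(x):=(\PI{A_1x}{x},\PI{A_2x}{x}),\quad
a(x):=(\PI{x}{a_1},\PI{x}{a_2}),\quad b:=(b_1,b_2).
$$

Lemma~\ref{key} has no positivity hypothesis, so it applies to the
homogenization of $\Phi$ without any search for a positive definite
combination. This yields at once \cite[Proposition 3.1]{CFM} and its
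strengthening \cite[Remark 3.2]{CFM}; see \cite{FBO} for the latter in $\R^n$.

\begin{proposition}\label{nonhom}
Suppose that $2\le\dim\HH\le\infty$ and that $Q(z)\ne0$ for all $z\neq0$, as
happens when $\mu_1A_1+\mu_2A_2>0$ for some $\mu\in\R^2$. Then $\Phi(\HH)$ is
convex, and $\Phi(\HH)+Q(\HH)\subseteq\Phi(\HH)$.
\end{proposition}

\begin{proof}
On $\HH\times\R$, which has dimension at least $3$, consider the quadratic
mapping
$$
F(x,t):=\big(Q(x)+t\,a(x)+t^2b,\ t^2\big)\in\R^2\times\R .
$$
Let $\lambda$ be either $s\Phi(x)+(1-s)\Phi(y)$, with $0\le s\le1$, or
$\Phi(x)+Q(y)$. In both cases $(\lambda,1)$ is a sum of two values of $F$,
namely
$$
F\big(\sqrt s\,(x,1)\big)+F\big(\sqrt{1-s}\,(y,1)\big)
\qquad\text{or}\qquad F(x,1)+F(y,0).
$$
By Lemma~\ref{key}, $F(z,t)=c(\lambda,1)$ for some $(z,t)\ne(0,0)$ and $c\in\R$.
The last coordinate gives $c=t^2$. If $t=0$, then $Q(z)=0$ and so $z=0$, which
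is excluded. Hence $t\ne0$ and $\lambda=\Phi(z/t)$.
\end{proof}

The following statement contains \cite[Proposition 3.3]{CFM}.

\begin{proposition}\label{nonhomclosed}
Let $\HH$ be a Hilbert space with $2\le\dim\HH\le\infty$ and let
$\alpha,\beta\in\R^2$ be linearly independent. Assume that
$\alpha_1A_1+\alpha_2A_2$ is compact, that $\alpha\cdot Q(u)=0$ for some
$u\ne0$, and that $\beta_1A_1+\beta_2A_2\in GL(\HH)^+$. Then $\Phi(\HH)$ is a
closed convex set.
\end{proposition}

\begin{proof}
Proposition~\ref{nonhom} applies and gives convexity. Let $\Phi(x_n)\to\lambda$.
By (a), $\beta\cdot\Phi(x)\to\infty$ as $\|x\|\to\infty$, so $(x_n)$ is bounded
and we may assume that $x_n=x+y_n$ with $y_n\to0$ weakly. Since $a(y_n)\to0$,
(c) gives
$$
Q(y_n)\to r:=\lambda-\Phi(x)\qquad\text{and}\qquad\alpha\cdot r=0 .
$$
So $r$ and $Q(u)$ both lie on the line orthogonal to $\alpha$. As
$\beta\cdot r\ge0$ and $\beta\cdot Q(u)>0$, we have $r=cQ(u)$ with $c\ge0$. By
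Proposition~\ref{nonhom}, $\lambda=\Phi(x)+Q(\sqrt c\,u)\in\Phi(\HH)$.
\end{proof}

\section{Applications}

The S-lemma type results of \cite[Section 4]{CFM} draw on the rest of that paper
only through the convexity statements proved above, so we do not repeat them. We
show instead how two classical theorems follow from Theorem~\ref{convex}. The
first is Brickman's, in a form that covers \cite[Corollary 2.2]{CFM}.

\begin{corollary}\label{brickman}
Let $\HH$ be an inner product space with $3\le\dim\HH\le\infty$ and let
$Q:\HH\to\R^2$ be any quadratic mapping. Then $\{Q(x):\|x\|=1\}$ is convex.
\end{corollary}

\begin{proof}
The set is the section at height $1$ of $\{(Q(x),\|x\|^2):x\in\HH\}$, which is
convex by Theorem~\ref{convex} with $\mu=(0,0,1)$.
\end{proof}

The second is due to Finsler \cite{Finsler} and Calabi \cite{Calabi}.

\begin{corollary}\label{calabi}
Let $n\ge3$ and let $Q:\R^n\to\R^2$ be a quadratic mapping that vanishes only at
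$0$. Then there is $\mu\in\R^2$ with $\mu\cdot Q(x)>0$ for all $x\ne0$.
\end{corollary}

\begin{proof}
The set in Corollary~\ref{brickman} is compact and convex and omits the origin,
so a line strictly separates it from the origin.
\end{proof}

Conversely, Lemma~\ref{key} can be deduced by applying Corollary~\ref{calabi} to
$q$ on a three dimensional subspace containing $x$ and $y$. The statement of the
lemma is therefore classical in substance; its interest here lies in the direct
proof.

\section{Conclusions}

Lemma~\ref{key} and Theorem~\ref{convex} form a complete proof of Polyak's
convexity theorem in every dimension from three to infinity. The proof does not
diagonalize a form, distinguish signatures or describe a quadric. It needs no
homotopy or winding number, and nothing about the cone of positive semidefinite
matrices. Its only topological step is a change of sign of one explicit real
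function on $[0,\pi]$.

The same lemma gives the non-homogeneous theorem, also for pairs with no definite
combination. Both closedness theorems then follow by writing a limit point as a
sum of two terms. This replaces the change of inner product, the lemma on joint
numerical ranges and the block operator computations of \cite{CFM}.

\end{document}
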